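# DETERMINISTIC POLICIES AND VECTOR BALANCING IN CONSTRAINED ABSORBING CONTINUOUS-TIME MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much is lost by restricting randomization in an absorbing continuous-time Markov decision process with $N$ constraints on expected total costs. The state space is Polish and the rates may be unbounded. We assume a drift condition with matching growth bounds, but no continuity or compactness. Let $\delta$ be the largest change in a constrained cost that results from altering a deterministic stationary policy at one state. We prove that, for $1\le k\le N+1$, every policy can be replaced by a mixture of $k$ deterministic stationary policies so that the objective does not increase and each constrained cost changes by at most $C\delta\sqrt N/k$, where $C$ is an absolute constant. For $k=1$ no randomization remains. The order is best possible for $k\le N/8$. This is a case of a bound, valid in every norm, in terms of the vector balancing constants of the one-state changes. When errors and one-state changes are both measured in the Euclidean norm, their worst-case ratio has exact order $\sqrt{N+1-k}/k$.

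*Keywords:* CTMDP; constrained optimality; deterministic stationary policy; mixed policy; discrepancy

2020 Mathematics Subject Classification: Primary 90C40; Secondary 52A40, 11K38

## 1. Introduction

Constrained continuous-time Markov decision processes (CTMDPs) model queues, populations, and epidemics that must be controlled within several budgets; see [22], and [1] for the discrete-time theory. Constraints change the form of the solution. For absorbing CTMDPs satisfying drift, continuity, and compactness conditions, Guo, Vykertas, and Zhang [17] showed that the unconstrained problem has a deterministic stationary optimal policy. With $N$ constraints they obtained an optimal mixture of $N+1$ such policies. A mixture meets the budgets only on average over an initial lottery, and the policy that is actually drawn may exceed them. It is therefore natural to ask how well one can do with fewer components, and especially with one.

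In this paper we answer this question in terms of the effect of a single state. Let $\mathcal E\subseteq\mathbb R^N$ be the set of changes in the vector of constrained costs that can be caused by altering a deterministic stationary policy at one state. For a norm on $\mathbb R^N$, let $\beta_n$ be the least number such that any $n$ vectors from $\mathcal E$ have a signed sum of norm at most $\beta_n$. Our results require only the drift and growth assumptions of [17], collected in Condition 1 below.

Firstly, for every policy and every $k=1,\dots,N+1$, there is a mixture of $k$ deterministic stationary policies whose objective value is no larger and whose vector of constrained costs is within distance

$$\frac Ck\sum_{n=1}^{N+1-k}\frac{\beta_n}{n}$$

of the original one (Theorem 2). The constant $C$ is absolute. The bound vanishes for $k=N+1$, which gives the mixtures of [17]. It vanishes for every $k$ in atomless models, where $\mathcal E=\{0\}$.

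Secondly, we determine the worst-case order in two norms. Let $\delta_\infty$ and $\delta_2$ be the radii of $\mathcal E$ in the maximum and Euclidean norms. The error in the maximum norm is $O(\delta_\infty\sqrt N/k)$, and this is best possible for $k\le N/8$. The Euclidean error is $O(\delta_2\sqrt{N+1-k}/k)$, and this is best possible for every $k$. For a class of subcritical birth-and-death models, the bounds do not depend on the initial population, although the costs grow with it.

Thirdly, we show that every occupation measure of a finite absorbing model can be obtained by drawing one action for each state, *independently* across states, and using the resulting deterministic policy for ever (Theorem 1). This representation is what connects the control problem to vector balancing.

The closest earlier results are of three kinds.

(i) *Exact sufficiency.* Optimal policies with at most $N$ randomizations were obtained in [14] for countable discounted models. Finite mixtures in Borel models with an absorbing state are treated in [8], [13], [17], and [23], and stationary optimal policies for nonabsorbing CTMDPs in [16]. Feinberg and Piunovskiy [12] proved that deterministic stationary policies suffice in atomless uniformly absorbing models; see also [7]. The two cases in which our bound vanishes are versions of these known results. The contribution here is the quantitative theory between them. The splitting theorem of Feinberg and Rothblum [13], where it applies, gives an error of order $N\delta_\infty$ for $k=1$. We know of no earlier general bound of order $\sqrt N\delta_\infty$.

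(ii) *Other ways of avoiding randomization.* Feinberg [11] uses policies that change the action between jumps, and so are not stationary in our sense. Finding the best feasible deterministic stationary policy is NP-hard [10]. Peng [21] rounds policies of finite models under a cardinality budget, using curvature bounds.

(iii) *Additive problems.* If the states do not interact, the performance vector is a sum of one term per state. Our question then belongs to the theory of Shapley, Folkman, and Starr [3], [29] and to discrepancy theory [20], [28]. In a CTMDP the performance is not additive: the size and the direction of the effect of one state depend on the actions at all other states. Approximate Carathéodory theorems [6], [25] do not need additivity, but their bounds involve the size of the whole performance set rather than that of $\mathcal E$. The idea that small individual influence permits approximate purification also appears in game theory [4]. Our partial colouring step adapts arguments from [9], [24], and [26], and the use of volumes to handle arbitrary norms follows [6].

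Section 2 sets up the model, and Section 3 reduces it to finitely many states. Section 4 studies independent mixtures and the geometry of the resulting polytopes. The main theorem is proved in Section 5. Lower bounds and an application are given in Section 6, and Section 7 concludes.

## 2. Description of the control model

*Notation.* Measurability means Borel measurability. We write $\mathbf 1_\Gamma$ for an indicator, $\gamma(w)$ for $\int w\,\mathrm d\gamma$, and $\nu\otimes\sigma$ for the measure $\nu(\mathrm dx)\sigma(\mathrm da\mid x)$. The $j$-dimensional Euclidean volume is $\operatorname{vol}_j$, with $\operatorname{vol}_0$ of a point equal to $1$. The symbols $C,C_1,C_2$ denote absolute constants.

### 2.1. The absorbing CTMDP

We use the framework of [17]. The state space $S$ is Polish and the action space $A$ is Borel. The set $\mathbb K=\{(x,a):a\in A(x)\}$ of admissible pairs is measurable and contains the graph of a measurable map. The transition rates form a signed kernel $q(\mathrm dy\mid x,a)$ that is nonnegative off $\{x\}$ and has total mass zero. We put $q_x(a):=-q(\{x\}\mid x,a)$. The initial distribution is $\gamma$, and $c_0,\dots,c_N$, with $N\ge1$, are measurable cost rates. All transition and cost rates vanish at the states of a measurable absorbing set $\Delta$. Let $X:=S\setminus\Delta$ and $K:=\mathbb K\cap(X\times A)$.

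A *policy* is a predictable stochastic kernel $\pi(\mathrm da\mid\omega,t)$ concentrated on $A(\xi_{t-})$, where $\xi$ is the state process. It may depend on the whole history. Together with $\gamma$ it determines the law $\mathrm P^\pi_\gamma$ under which the jump measure of $\xi$ has compensator

$$\int_A q(\mathrm dy\setminus\{\xi_{t-}\}\mid\xi_{t-},a)\,\pi(\mathrm da\mid\omega,t)\,\mathrm dt;$$

see [17] and [19]. A policy is *stationary* if it depends only on $\xi_{t-}$. It is *deterministic stationary* if it selects $\varphi(\xi_{t-})$ for a measurable map $\varphi$.

The following condition is assumed throughout. It combines Conditions 1 and 2 of [17].

**Condition 1.** *There are constants $\rho,L,M>0$ and a measurable function $w$, with $w\ge1$ on $X$, $w=0$ on $\Delta$, and $\gamma(w)<\infty$, such that, for all $(x,a)\in K$,*

(a) $\int_S w(y)q(\mathrm dy\mid x,a)\le-\rho w(x)$;

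(b) $q_x(a)\le Lw(x)$;

(c) $|c_i(x,a)|\le Mw(x)$ *for* $i=0,\dots,N$.

By [17, Lemma 1], under every policy the process is nonexplosive and $\mathrm E^\pi_x[w(\xi_t)]\le \mathrm e^{-\rho t}w(x)$. Hence the occupation measure

$$\eta^\pi(\Gamma):=\mathrm E^\pi_\gamma\Big[\int_0^\infty\!\!\int_A\mathbf 1_\Gamma(\xi_t,a)\,\pi(\mathrm da\mid\omega,t)\,\mathrm dt\Big],\qquad \Gamma\subseteq K,$$

satisfies

$$\int_K w(x)\,\eta^\pi(\mathrm dx,\mathrm da)\le\gamma(w)/\rho. \tag{1}$$

The expected total costs $V_i(\pi):=\int c_i\,\mathrm d\eta^\pi$ are therefore finite. The constrained problem is

$$\text{minimize }V_0(\pi)\quad\text{subject to}\quad V_j(\pi)\le d_j,\quad j=1,\dots,N. \tag{2}$$

We write $\mathbf V(\pi):=(V_1(\pi),\dots,V_N(\pi))$. This vector does not include the objective.

**Definition 1.** A stationary policy is *$k$-mixed* if its occupation measure is a convex combination of the occupation measures of at most $k$ deterministic stationary policies.

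### 2.2. One-state effects and balancing constants

**Definition 2.** The set $\mathcal E$ of *one-state effects* consists of the vectors $\mathbf V(\varphi)-\mathbf V(\psi)$, where $\varphi$ and $\psi$ are deterministic stationary policies that differ in at most one state. We put $\delta_2:=\sup_{e\in\mathcal E}\|e\|_2$ and $\delta_\infty:=\sup_{e\in\mathcal E}\|e\|_\infty$.

The set $\mathcal E$ is bounded and contains $0$. Fix a norm $\|\cdot\|$ on $\mathbb R^N$. For any bounded set $E\subseteq\mathbb R^N$ containing $0$, define

$$\beta_n(E):=\sup_{e_1,\dots,e_n\in E}\ \min_{\epsilon_1,\dots,\epsilon_n=\pm1}\Big\|\sum_{i=1}^n\epsilon_ie_i\Big\|,\qquad \Lambda_n(E):=\sum_{j=1}^n\frac{\beta_j(E)}j,$$

with $\Lambda_0(E):=0$. The sequence $\beta_n$ is nondecreasing and subadditive, so $\beta_n\le\lceil n/j\rceil\beta_j$. Consequently,

$$\frac{\beta_n}n\le\frac{2\beta_j}j\quad\text{and}\quad\Lambda_n\le\frac{2n}j\Lambda_j\qquad\text{for }1\le j\le n. \tag{3}$$

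The second inequality follows from the first, because each term of $\Lambda_n-\Lambda_j$ is at most $2\Lambda_j/j$.

### 2.3. Flows

Condition 1(a) implies that $q_x(a)\ge\rho$ on $K$. Define

$$p(\Gamma\mid x,a):=\frac{q(\Gamma\setminus\{x\}\mid x,a)}{q_x(a)}\ \ (\Gamma\subseteq X),\qquad g(x,a):=\frac{w(x)}{q_x(a)},\qquad \hat c_i(x,a):=\frac{c_i(x,a)}{q_x(a)}.$$

Then $p$ is substochastic, and

$$\int_Xw(y)p(\mathrm dy\mid x,a)+\rho g(x,a)\le w(x),\qquad g\ge 1/L,\qquad|\hat c_i|\le Mg. \tag{4}$$

From now on $\gamma$ also denotes its restriction to $X$. A *flow* is a finite measure $\mu$ on $K$ whose marginal $\nu$ on $X$ satisfies

$$\nu=\gamma+\int_Kp(\cdot\mid x,a)\,\mu(\mathrm dx,\mathrm da). \tag{5}$$

A *rule* is a stochastic kernel $\sigma(\mathrm da\mid x)$, $x\in X$, concentrated on $A(x)$. Deterministic stationary policies are regarded as rules. We put $P_\sigma(\mathrm dy\mid x):=\int p(\mathrm dy\mid x,a)\sigma(\mathrm da\mid x)$. The next lemma is a form of [17, Theorem 2].

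**Lemma 1.** (a) *For each rule $\sigma$ there is exactly one flow of the form $\nu\otimes\sigma$. It is denoted by $\mu^\sigma$, has marginal $\sum_{n\ge0}\gamma P_\sigma^n$, and satisfies $\int g\,\mathrm d\mu^\sigma\le\gamma(w)/\rho$. Every flow equals $\mu^\sigma$ for some rule $\sigma$.*

(b) *For every policy $\pi$, the measure $\mu:=q_x(a)\eta^\pi(\mathrm dx,\mathrm da)$ is a flow, and $V_i(\pi)=\int\hat c_i\,\mathrm d\mu$. A deterministic stationary policy $\varphi$ gives the flow $\mu^\varphi$. Every flow is given by a stationary policy.*

*Proof.* (a) Let $g_\sigma(x):=\int g(x,a)\sigma(\mathrm da\mid x)$. Iterating (4) gives $\sum_nP_\sigma^ng_\sigma\le w/\rho$. Since $g\ge1/L$, the stated measure is finite and $P_\sigma^n1\to0$ pointwise. The measure is thus a flow and satisfies the stated bound. If $\nu\otimes\sigma$ is any flow, then $\nu=\sum_{n<m}\gamma P_\sigma^n+\nu P_\sigma^m$. The mass of the last term tends to zero by bounded convergence, which proves uniqueness. The final assertion follows by disintegration.

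(b) The expected number of jumps is $\mu(K)$, which is finite by (1) and Condition 1(b). The expected time spent in $X$ is also finite. Thus almost every path makes finitely many jumps and ends in $\Delta$. For $\Gamma\subseteq X$, the number of jumps from states of $\Gamma$ then equals $\mathbf 1_\Gamma(\xi_0)$ plus the number of jumps to states of $\Gamma$. Taking expectations with the compensator gives (5). The formula for $V_i$ is immediate.

Given a rule $\sigma$, let $\pi(\mathrm da\mid x)$ be proportional to $\sigma(\mathrm da\mid x)/q_x(a)$. The flow of this stationary policy has the form $\nu\otimes\sigma$, so it is $\mu^\sigma$. If $\sigma=\varphi$, then $\pi=\varphi$. ∎

Flows form a convex set. Hence every convex combination of occupation measures is the occupation measure of a stationary policy.

## 3. Convex analytic reduction to finitely many states

**Definition 3.** A *finite system* consists of a finite set $F$, nonempty finite sets $A_x$ for $x\in F$, and numbers $\alpha_y\ge0$ and $r(y\mid x,a)\ge0$. Here $y\in F$ and $(x,a)\in J:=\{(x,a):x\in F,\ a\in A_x\}$. We require that, for some numbers $w_y>0$,

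$$\sum_{y}r(y\mid x,a)w_y<w_x\qquad\text{for all }(x,a)\in J.$$

The system is *positive* if every $\alpha_y$ is positive. Its *polytope* $\mathcal P$ is the set of nonnegative $z\in\mathbb R^J$ such that

$$\sum_{a\in A_y}z_{ya}=\alpha_y+\sum_{(x,a)\in J}z_{xa}\,r(y\mid x,a),\qquad y\in F. \tag{6}$$

Multiplying (6) by $w_y$ and summing shows that $\mathcal P$ is bounded. If $F$ is empty, $\mathcal P$ is a single point.

Let $\tau=(\tau_x)$ be a family of probability vectors on the sets $A_x$. The matrix $r_\tau(x,y):=\sum_a\tau_x(a)r(y\mid x,a)$ has spectral radius less than $1$. Hence $\mathcal P$ contains exactly one point of the form $z_{xa}=\nu_x\tau_x(a)$, namely the one with $\nu=\alpha\sum_{n\ge0}r_\tau^n$. We denote it by $z^\tau$. It depends linearly on $\alpha$, and every point of $\mathcal P$ has this form.

In particular, each *selector* $\varphi\in\prod_xA_x$ gives a point $z^\varphi$. An *edge vector* is a difference $z^\varphi-z^\psi$, where the selectors $\varphi$ and $\psi$ differ in at most one state.

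The next proposition uses the extreme-point method; compare [7], [8], [14], and [31]. We give a full proof because no continuity or compactness is available.

**Proposition 1.** *For every policy $\pi$ there are a finite system with $F\subseteq X$ and $A_x\subseteq A(x)$, a deterministic stationary policy $\varphi_*$, and an affine map $\Psi:\mathbb R^J\to\mathbb R^{N+1}$ with the following properties.*

(a) $(V_0(\pi),\mathbf V(\pi))\in\Psi(\mathcal P)$.

(b) *For each selector $\varphi$ we have $\Psi(z^\varphi)=(V_0(\bar\varphi),\mathbf V(\bar\varphi))$, where $\bar\varphi$ equals $\varphi$ on $F$ and $\varphi_*$ elsewhere.*

*Proof.* Let $\mathcal M$ be the set of flows $\mu$ with $\int\hat c_i\,\mathrm d\mu=V_i(\pi)$ for $i=0,\dots,N$. It is convex and nonempty.

*Step 1: $\mathcal M$ has an extreme point.* By (4) and Lemma 1, the map $\mu\mapsto\lambda:=g\mu$ is an affine bijection from $\mathcal M$ onto a set $\mathcal L$ of finite measures on $K$, of mass at most $\gamma(w)/\rho$. The set $\mathcal L$ is defined by prescribing the integrals of countably many bounded measurable functions. These are the $\hat c_i/g$ and the functions $(\mathbf 1_\Gamma(x)-p(\Gamma\mid x,a))/g(x,a)$, with $\Gamma$ in a countable algebra generating the Borel sets of $X$. Give $K$ a Polish topology, with the same Borel sets, in which all these functions are continuous [18, Section 13]. Then $\mathcal L$ is weakly closed.

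Fix $\lambda_0\in\mathcal L$ and increasing compact sets $K_j$ with $\lambda_0(K\setminus K_j)\le2^{-j}$. The function $\chi:=\sum_{j\ge1}\mathbf 1_{K\setminus K_j}$ is lower semicontinuous and is at least $j$ outside $K_j$. The set $\{\lambda\in\mathcal L:\int\chi\,\mathrm d\lambda\le1\}$ contains $\lambda_0$ and is closed, bounded, and uniformly tight. It is therefore weakly compact. Thus the minimizers of $\int\chi\,\mathrm d\lambda$ over $\mathcal L$ form a nonempty compact convex face of $\mathcal L$. By the Krein–Milman theorem this face has an extreme point, which is also extreme in $\mathcal L$.

*Step 2: perturbations.* Let $\mu=\nu\otimes\sigma$ be extreme in $\mathcal M$. Let $\mathcal G$ be the space of bounded measurable functions $h$ on $K$ such that $\int h(x,a)\sigma(\mathrm da\mid x)=0$ for all $x$. We claim that $\mathcal G$, modulo $\mu$-null functions, has dimension at most $N+1$.

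The measure $\bar\nu:=\sum_{n\ge0}2^{-n-1}\gamma P_\sigma^n$ is equivalent to $\nu$, and $\sum_{j\ge0}\bar\nu P_\sigma^j\le\nu$. For $h\in\mathcal G$ define

$$D_h(\mathrm dy\mid x):=\int h(x,a)\,p(\mathrm dy\mid x,a)\,\sigma(\mathrm da\mid x),$$

$$\nu_h:=\sum_{j\ge0}\bar\nu D_hP_\sigma^j,\qquad\zeta_h:=h\cdot(\bar\nu\otimes\sigma)+\nu_h\otimes\sigma.$$

Suppose that $|h|\le1$. Then $|\zeta_h|\le(\sum_{j\ge0}\bar\nu P_\sigma^j)\otimes\sigma\le\mu$. The marginal of $\zeta_h$ is $\nu_h$, and

$$\int p(\cdot\mid x,a)\,\zeta_h(\mathrm dx,\mathrm da)=\bar\nu D_h+\nu_hP_\sigma=\nu_h.$$

Hence $\mu\pm\zeta_h$ are flows.

If $\int\hat c_i\,\mathrm d\zeta_h=0$ for all $i$, extremality gives $\zeta_h=0$. Taking marginals gives $\nu_h=0$, and then $h=0$ $\mu$-almost everywhere. So the kernel of the linear map $h\mapsto(\int\hat c_i\,\mathrm d\zeta_h)_{i=0}^N$ consists of null functions. This proves the claim.

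*Step 3: the rule randomizes at finitely many states.* Let $\iota:A\to[0,1]$ be a measurable injection. Put $m(x):=\int\iota(a)\sigma(\mathrm da\mid x)$ and $h_0(x,a):=\iota(a)-m(x)$. The measurable set

$$Y:=\Big\{x\in X:\int h_0(x,a)^2\sigma(\mathrm da\mid x)>0\Big\}$$

consists of the states at which $\sigma$ is not a point mass.

Disjoint subsets $Y_j\subseteq Y$ of positive $\nu$-measure give functions $\mathbf 1_{Y_j}h_0\in\mathcal G$ that are linearly independent modulo null functions. There can be at most $N+1$ such subsets. Since $X$ is a Borel space, the restriction of $\nu$ to $Y$ is carried by a finite set $F$ of points of positive mass. For $x\in F$, the same dimension bound applied to functions supported on $\{x\}\times A$ shows that $\sigma(\cdot\mid x)$ is carried by a finite set $A_x\subseteq A(x)$.

Let $\varphi_*:=\iota^{-1}\circ m$ on $X\setminus Y$, and let it equal a fixed admissible measurable map elsewhere. Changing $\sigma$ on the $\nu$-null set $Y\setminus F$ does not change $\mu$. We may therefore assume that $\sigma=\varphi_*$ outside $F$.

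*Step 4: elimination of the other states.* Put $R(\mathrm dy\mid x):=\mathbf 1_{X\setminus F}(x)\,p(\mathrm dy\mid x,\varphi_*(x))$ and $U:=\sum_{n\ge0}R^n$. By (4), $Rw+\mathbf 1_Fw+\rho\mathbf 1_{X\setminus F}\,g_{\varphi_*}\le w$. Hence

$$U(\mathbf 1_Fw)+\rho\,U(\mathbf 1_{X\setminus F}\,g_{\varphi_*})\le w. \tag{7}$$

For $y\in F$, define $\alpha_y:=\gamma U(\{y\})$ and $r(y\mid x,a):=\int U(\{y\}\mid x')\,p(\mathrm dx'\mid x,a)$. By (4) and (7) this is a finite system, with $w_y=w(y)$.

Let $\tau$ be any rule that equals $\varphi_*$ outside $F$ and is carried by $A_x$ at each $x\in F$. Let $\nu^\tau$ be the marginal of $\mu^\tau$, and put

$$z_{xa}:=\mu^\tau(\{(x,a)\}),\qquad\gamma_z:=\gamma+\sum_{(x,a)\in J}z_{xa}\,p(\cdot\mid x,a).$$

Equation (5) reads $\nu^\tau=\gamma_z+\nu^\tau R$. Since $R\le P_\tau$, the mass of $\nu^\tau R^n$ tends to zero, and so $\nu^\tau=\gamma_zU$. Evaluating at the points of $F$ gives (6). Thus $z=z^\tau$. Moreover,

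$$\int\hat c_i\,\mathrm d\mu^\tau=\sum_{(x,a)\in J}z_{xa}\hat c_i(x,a)+\int_{X\setminus F}\hat c_i(x,\varphi_*(x))\,(\gamma_zU)(\mathrm dx).$$

The right-hand side is an affine function $\Psi_i(z)$, whose coefficients are finite by (4) and (7). Taking $\tau=\sigma$ gives (a), and taking $\tau=\bar\varphi$ gives (b). ∎

## 4. Independent mixtures and the geometry of finite systems

### 4.1. Representations by deterministic policies

Let $b=(b_x)$ be a family of probability vectors on the sets $A_x$. Put

$$Z(b):=\sum_\varphi\Big(\prod_{x\in F}b_x(\varphi(x))\Big)z^\varphi\in\mathcal P.$$

This is the mean of $z^\varphi$ when the actions $\varphi(x)$ are drawn independently. In general it differs from $z^b$, which corresponds to a fresh draw at every visit.

**Theorem 1.** *In every finite system, each point of $\mathcal P$ equals $Z(b)$ for some $b$.*

*Proof.* Write the given point as $z^\tau$, and suppose first that the system is positive. We have $Z(b)_{xa}=b_x(a)m_{xa}(b)$, where

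$$m_{xa}(b):=\sum_{\varphi:\,\varphi(x)=a}\Big(\prod_{y\ne x}b_y(\varphi(y))\Big)z^\varphi_{xa}\ \ge\ \alpha_x>0.$$

The map

$$b\longmapsto\left(\frac{\tau_x(a)/m_{xa}(b)}{\sum_{a'}\tau_x(a')/m_{xa'}(b)}\right)_{(x,a)\in J}$$

is continuous from a product of simplices to itself. By Brouwer's theorem it has a fixed point $b$. For this $b$ and each $x$, the vector $(Z(b)_{xa})_a$ is proportional to $\tau_x$. Since $Z(b)\in\mathcal P$, it follows that $Z(b)=z^\tau$.

In general, replace each $\alpha_x$ by $\alpha_x+\theta$. Let $\theta\downarrow0$ along a sequence for which the corresponding families $b$ converge, and use the continuity of $z^\tau$ and $z^\varphi$ in $\alpha$. ∎

For the rest of this section the system is positive. For a family $B=(B_x)$ of nonempty sets $B_x\subseteq A_x$, put

$$\mathcal P_B:=\{z\in\mathcal P:z_{xa}=0\text{ for }a\notin B_x\},\qquad n(B):=\sum_x(|B_x|-1).$$

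Each $\mathcal P_B$ is itself the polytope of a positive system. Since $\sum_az_{xa}\ge\alpha_x>0$ on $\mathcal P$, these sets are exactly the nonempty faces of $\mathcal P$. The *support* of $z\in\mathcal P$ is the family given by $B_x=\{a:z_{xa}>0\}$.

The matrices $I-r_\varphi$ are invertible, so equations (6) have full rank on the coordinates allowed by $B$. If $\tau_x$ is uniform on $B_x$ for every $x$, then $z^\tau$ has support $B$. Consequently $\dim\mathcal P_B=n(B)$, and the relative interior of $\mathcal P_B$ consists of the points with support $B$. We denote the linear space parallel to $\mathcal P_B$ by $H_B$. The number of nonempty faces of $\mathcal P_B$ is

$$\prod_x(2^{|B_x|}-1)\le3^{n(B)}. \tag{8}$$

Part (a) of the next lemma is standard linear programming. Part (b) is the splitting of Feinberg and Rothblum [13].

**Lemma 2.** (a) *Let $T:\mathbb R^J\to\mathbb R^N$ and $f:\mathbb R^J\to\mathbb R$ be linear. For every $z\in\mathcal P$ there is $z'\in\mathcal P$ such that $Tz'=Tz$, $f(z')\le f(z)$, and $T$ is injective on $H_B$, where $B$ is the support of $z'$. In particular, $n(B)\le N$.*

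(b) *Every $z\in\mathcal P_B$ is a convex combination of points $z^{\varphi_0},\dots,z^{\varphi_{n(B)}}$ of $\mathcal P_B$ such that consecutive selectors differ in at most one state. The selector $\varphi_0\in\prod_xB_x$ can be prescribed.*

*Proof.* (a) Take a vertex $z'$ of $\{y\in\mathcal P:Ty=Tz\}$ that minimizes $f$. If $h\in H_B$ and $Th=0$, then $z'\pm\theta h$ belong to this polytope for small $\theta$. Hence $h=0$.

(b) We use induction on $n(B)$. The case $z=z^{\varphi_0}$, which includes $n(B)=0$, is trivial. Otherwise, extend the segment from $z^{\varphi_0}$ through $z$ to its last point $z'$ in $\mathcal P_B$. Some coordinate that decreases strictly along this segment vanishes at $z'$. That coordinate is positive at $z^{\varphi_0}$, so it has the form $(x,\varphi_0(x))$. Delete $\varphi_0(x)$ from $B_x$, which remains nonempty by positivity. Obtain $\varphi_1$ from $\varphi_0$ by choosing a remaining action at $x$, and apply the induction hypothesis to $z'$ and $\varphi_1$. ∎

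### 4.2. A covering estimate

Let $T:\mathbb R^J\to\mathbb R^N$ be linear. Let $E\subseteq\mathbb R^N$ be a bounded set containing $0$, and suppose that

$$Te\in\{\lambda e':0\le\lambda\le1,\ e'\in E\}\qquad\text{for every edge vector }e. \tag{9}$$

The following estimate converts information about edges into information about whole faces.

**Proposition 2.** *Suppose that (9) holds, that $n:=n(B)\ge1$, and that $T$ is injective on $H_B$. Then $T(\mathcal P_B)$ can be covered by $6^n$ sets of diameter at most $4\beta_n(E)$.*

*Proof.* Put $\beta:=\beta_n(E)$. It is positive because $H_B$ contains a nonzero edge vector. The set

$$W:=\{h\in H_B:\|Th\|\le\beta\}$$

is a symmetric convex body in $H_B$.

*Step 1.* We show that every face $\mathcal P_D$ of $\mathcal P_B$, of dimension $j$, satisfies

$$\operatorname{vol}_j(\mathcal P_D)\le\operatorname{vol}_j(W\cap H_D). \tag{10}$$

We may assume that $j\ge1$. Choose $a_x\in D_x$ for each $x$. Parametrize the families $b$ carried by $D$ by the $j$ numbers $b_x(a)$, $a\in D_x\setminus\{a_x\}$. By Theorem 1, the polynomial map $Z$ takes a compact subset of $[0,1]^j$ onto $\mathcal P_D$.

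The partial derivative of $Z$ with respect to $b_x(a)$ is the mean change of $z^\varphi$ when $\varphi(x)$ is switched from $a_x$ to $a$. It is therefore a convex combination of edge vectors lying in $H_D$. The area formula and the multilinearity of the determinant give edge vectors $e_1,\dots,e_j\in H_D$ with

$$0<\operatorname{vol}_j(\mathcal P_D)\le|\det(e_1,\dots,e_j)|.$$

Here the determinant is taken in an orthonormal basis of $H_D$. By (9), we can multiply each $e_i$ by a factor at least $1$ so that $Te_i\in E$. This preserves the inequality.

We now use the binary rounding argument of [20]. Let $\mathbb L$ be the lattice generated by $e_1,\dots,e_j$. For $s\ge1$, a point of $2^{-s}\mathbb L$ is moved into $2^{-s+1}\mathbb L$ by adding $2^{-s}\sum\pm e_i$, where the sum runs over its odd coordinates and the signs are arbitrary. The signs can be chosen so that this vector lies in $2^{-s}W$.

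Repeating the step shows that every $2^{-s}\mathbb L$ is contained in $\mathbb L+(W\cap H_D)$. The latter set is closed, so it equals $H_D$. Hence $\operatorname{vol}_j(W\cap H_D)\ge|\det(e_1,\dots,e_j)|$, and (10) follows.

*Step 2.* Let $\Pi_D$ be the orthogonal projection of $H_B$ onto the orthogonal complement of $H_D$ in $H_B$. We show that

$$\operatorname{vol}_n(\mathcal P_B+W)\le\sum_D\operatorname{vol}_{n(D)}(\mathcal P_D)\operatorname{vol}_{n-n(D)}(\Pi_DW), \tag{11}$$

where the sum is over the nonempty faces of $\mathcal P_B$.

For $v\in\Pi_DW$, let $s_D(v)$ be the unique point of least Euclidean norm in $W\cap\Pi_D^{-1}(v)$. This least norm is lower semicontinuous in $v$. Hence $s_D$ has a Borel graph and is measurable.

Given $y\in\mathcal P_B+W$, choose $h\in W$ of least Euclidean norm subject to $y-h\in\mathcal P_B$. Let $D$ be the support of $y-h$. Then $h=s_D(\Pi_Dh)$. Otherwise a small move of $h$ towards $s_D(\Pi_Dh)$ would reduce its norm, while keeping $h$ in $W$ and $y-h$ in $\mathcal P_D$.

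Thus $y$ belongs to $\bigcup_{v\in\Pi_DW}(\mathcal P_D+s_D(v))$. The nonempty sections of this set parallel to $H_D$ are translates of $\mathcal P_D$, one for each $v\in\Pi_DW$. Fubini's theorem gives (11).

*Step 3.* The Rogers–Shephard inequality [27] states that, for a convex body $W$ in an $n$-dimensional space and a $j$-dimensional subspace $H_D$,

$$\operatorname{vol}_j(W\cap H_D)\operatorname{vol}_{n-j}(\Pi_DW)\le\binom nj\operatorname{vol}_n(W).$$

Together with (8), (10), and (11), it yields

$$\operatorname{vol}_n(\mathcal P_B+W)\le6^n\operatorname{vol}_n(W).$$

Consider points of $\mathcal P_B$ whose images under $T$ are at mutual distances greater than $2\beta$. The translates of $W$ centred at these points are disjoint, so there are at most $6^n$ points. For a maximal such set, the closed balls of radius $2\beta$ about the images cover $T(\mathcal P_B)$. ∎

## 5. Near optimality of deterministic and mixed policies

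### 5.1. Rounding in finite systems

We begin with a partial colouring lemma. It is a covering-number variant of [26, Theorem 6], and the proof uses the random linear objective of Eldan and Singh [9].

We need three classical facts. Let $H\subseteq\mathbb R^m$ be a subspace of dimension $\ell\ge1$, and let $G$ be a standard Gaussian vector in $H$.

- Vaaler's theorem [30]: $\operatorname{vol}_\ell(H\cap[-1,1]^m)\ge2^\ell$.
- Urysohn's inequality [2]: $\mathrm E\max_{u\in W}\langle G,u\rangle\ge\kappa_0\,\ell\operatorname{vol}_\ell(W)^{1/\ell}$ for every convex body $W\subseteq H$, where $\kappa_0>0$ is absolute.
- Gaussian concentration [5]: if $\Phi$ has Lipschitz constant $\lambda$, then $\mathrm P(\Phi(G)\le\mathrm E\Phi(G)-s)\le\exp(-s^2/(2\lambda^2))$ for $s>0$.

**Lemma 3.** *There are absolute constants $t\ge1$, $\varepsilon\in(0,1)$, and $m_0\ge2$ with the following property. Let $m\ge m_0$, let $H\subseteq\mathbb R^m$ be a subspace of dimension $\ell\ge m/4$, and let $|\cdot|$ be a norm on $H$. Suppose that $Q:=H\cap[-1,1]^m$ is covered by $6^m$ sets of $|\cdot|$-diameter at most $d$. Then some $u\in Q$ with $|u|\le td$ has more than $\varepsilon m$ coordinates in $\{-1,1\}$.*

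*Proof.* Put $\kappa:=\kappa_08^{-4}/2$ and fix an integer $t\ge8/\kappa$. Choose $\varepsilon\in(0,\tfrac12)$ so that $(2t)^\varepsilon\le4/3$ and $(\mathrm e/\varepsilon)^\varepsilon\le\exp(\kappa^2/64)$. Choose $m_0\ge2$ so that $\exp(-\kappa^2m_0/64)\le1/4$.

Call a set $I\subseteq\{1,\dots,m\}$ small if it has at most $\varepsilon m$ elements. For small $I$, put

$$Q_I:=\{u\in H:|u|\le td,\ \ \|u\|_2\le2t\sqrt m,\ \ -1\le u_i\le1\text{ for }i\in I\}.$$

Scale the given cover by $t$, and subdivide it by cutting the range of each coordinate in $I$ into $2t$ unit intervals. This covers $tQ$ by at most $6^m(2t)^{\varepsilon m}\le8^m$ subsets, which we may take to be closed. The difference of two points in the same subset lies in $Q_I$, so $Q_I$ contains a translate of each subset. By Vaaler's theorem,

$$\operatorname{vol}_\ell(Q_I)\ge(2t)^\ell8^{-m}\ge(2t\,8^{-4})^\ell.$$

Let $\Phi_I(G):=\max_{u\in Q_I}\langle G,u\rangle$. Urysohn's inequality gives $\mathrm E\Phi_I(G)\ge\kappa tm$. The function $\Phi_I$ has Lipschitz constant at most $2t\sqrt m$, and $\kappa tm/2\ge4m$. Hence

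$$\mathrm P(\Phi_I(G)\le4m)\le\exp(-\kappa^2m/32).$$

There are at most $(\mathrm e/\varepsilon)^{\varepsilon m}$ small sets, and $\mathrm P(\|G\|_2>4\sqrt m)\le1/16$. Thus, with probability greater than $1/2$,

$$\max_{u\in Q}\langle G,u\rangle\le4m<\Phi_I(G)\qquad\text{for every small }I.$$

On this event, let $u$ maximize $\langle G,\cdot\rangle$ over $\{u\in Q:|u|\le td\}$, and let $I:=\{i:u_i=\pm1\}$. If $I$ were small, some $u'\in Q_I$ would satisfy $\langle G,u'\rangle>\langle G,u\rangle$. For small $\theta>0$, the point $u+\theta(u'-u)$ would be feasible and better than $u$. Hence $I$ is not small. ∎

**Proposition 3.** *Consider a positive finite system, linear maps $T:\mathbb R^J\to\mathbb R^N$ and $f:\mathbb R^J\to\mathbb R$, and a bounded set $E\ni0$ satisfying (9). For every $z\in\mathcal P$ there is a selector $\varphi$ such that*

$$f(z^\varphi)\le f(z),\qquad\|Tz^\varphi-Tz\|\le C_1\Lambda_{\min(N,\dim\mathcal P)}(E).$$

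*Proof.* By Lemma 2(a), we may assume that $T$ is injective on $H_B$, where $B$ is the support of $z$. Then $n:=n(B)\le\min(N,\dim\mathcal P)$. We move $z$ to faces of successively smaller dimension. As in [24], the moves change the coordinates multiplicatively.

Suppose that $n\ge m_0$. Let $J':=\{(x,a):a\in B_x,\ |B_x|\ge2\}$ and $m:=|J'|$. Then $n\le m\le2n$.

Consider a solution of (6) that vanishes outside $B$, and let $y$ be the vector of its coordinates at the states with $|B_x|=1$. Equations (6) at those states read $y=\alpha'+yr'$. Here $r'$ is a nonnegative matrix with spectral radius less than $1$. The vector $\alpha'$ depends only on the coordinates in $J'$, and is nonnegative when they are. Thus the coordinates in $J'$ determine the solution, and if they are nonnegative, the solution belongs to $\mathcal P_B$.

It follows that the linear map $h\mapsto u:=(h_i/z_i)_{i\in J'}$ is injective on $H_B$, and that $z+h\in\mathcal P_B$ whenever $u\in[-1,1]^m$. Let $H$ be the image of $\{h\in H_B:f(h)=0\}$, with the norm $|u|:=\|Th\|$. Then $\dim H\ge n-1\ge m/4$. By Proposition 2, the hypothesis of Lemma 3 holds with $d=4\beta_n(E)$.

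Take $u$ from Lemma 3. After a change of sign if necessary, more than $\varepsilon m/2$ of its coordinates equal $-1$. The corresponding point $z':=z+h$ lies in $\mathcal P_B$. If $B'$ is its support and $n':=n(B')$, then

$$n-n'\ge\varepsilon n/2,\qquad f(z')=f(z),\qquad\|Tz'-Tz\|\le4t\beta_n.$$

By (3), $\Lambda_n-\Lambda_{n'}\ge(n-n')\beta_n/(2n)\ge\varepsilon\beta_n/4$. Hence

$$\|Tz'-Tz\|\le\frac{16t}{\varepsilon}(\Lambda_n-\Lambda_{n'}).$$

The map $T$ is still injective on $H_{B'}$, so the step can be repeated. We stop at a point $z''$ in a face of dimension $n''<m_0$. The error bounds telescope to at most $16t\Lambda_n/\varepsilon$.

The point $z''$ is a convex combination of the points $z^\varphi$ of that face. Any two of the selectors involved differ in at most $n''$ states. By (9), their images under $T$ are at distance at most $n''\beta_1\le m_0\Lambda_n$. Choosing one with $f(z^\varphi)\le f(z'')$ proves the assertion with $C_1:=16t/\varepsilon+m_0$. ∎

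**Proposition 4.** *In the setting of Proposition 3, let $1\le k\le N+1$. For every $z\in\mathcal P$ there is a convex combination $z'$ of at most $k$ points $z^\varphi$ such that*

$$f(z')\le f(z),\qquad\|Tz'-Tz\|\le\frac{8C_1}k\Lambda_{N+1-k}(E).$$

*Proof.* Put $s:=N+1-k$.

Suppose first that $s>N/4$. The union of $k$ disjoint, noninteracting copies of the system is a positive system with polytope $\mathcal P^k$. Equip it with the maps $k^{-1}\sum_lTz^{(l)}$ and $k^{-1}\sum_lf(z^{(l)})$. Then (9) holds with $k^{-1}E$ in place of $E$. Apply Proposition 3 to the point $(z,\dots,z)$. We obtain an average $z'$ of $k$ points $z^\varphi$ with $f(z')\le f(z)$ and error at most $C_1\Lambda_N(E)/k$. By (3), $\Lambda_N\le8\Lambda_s$.

Now suppose that $s\le N/4$. By Lemma 2, we may assume that $z$ is a convex combination $\sum_{l=0}^N\lambda_lz^{\varphi_l}$ in which consecutive selectors differ in at most one state. If $s=0$, we are done.

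Otherwise, form the index pairs $\{0,1\},\{2,3\},\dots$, of which there are at least $N/2$. Select the $s$ pairs of least total weight. Each selected pair has weight at most $1/(N/2-s+1)\le4/k$.

Define an auxiliary positive system with one state for each selected pair of positive weight. Its two actions are the indices in the pair, its $\alpha$ is the weight of the pair, and $r=0$. The points $y$ of its polytope are the redistributions of weight within these pairs, and its selectors put the weight of each pair on one index. Compose the map $y\mapsto\sum_ly_lz^{\varphi_l}$ with $T$ and $f$. Then (9) holds with $(4/k)E$ in place of $E$, and the dimension is at most $s$.

By Proposition 3, the weight of each selected pair can be moved to one of its members without increasing $f$, with total error at most $4C_1\Lambda_s(E)/k$. At most $N+1-s=k$ nonzero weights remain. ∎

### 5.2. The main results

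**Theorem 2.** *Suppose that Condition 1 holds, and let $\pi$ be any policy.*

(a) *For every norm on $\mathbb R^N$ and every $k=1,\dots,N+1$, there is a $k$-mixed policy $\pi'$ such that*

$$V_0(\pi')\le V_0(\pi),\qquad\|\mathbf V(\pi')-\mathbf V(\pi)\|\le\frac Ck\sum_{n=1}^{N+1-k}\frac{\beta_n(\mathcal E)}n.$$

*Here $C$ is an absolute constant. For $k=1$, the policy $\pi'$ can be taken deterministic stationary.*

(b) *If no requirement is placed on $V_0$, there is a deterministic stationary policy $\varphi$ such that*

$$\|\mathbf V(\varphi)-\mathbf V(\pi)\|_2\le\tfrac12\delta_2\sqrt N.$$

*Proof.* Take the finite system and the map $\Psi$ from Proposition 1. Let $(f,T)$ be the linear part of $\Psi$, and choose $\tau$ with $\Psi(z^\tau)=(V_0(\pi),\mathbf V(\pi))$.

For $\theta>0$, replace each $\alpha_x$ by $\alpha_x+\theta$. This gives a positive system, with points $z_\theta^\tau$ and $z_\theta^\varphi$. Let $E_\theta$ be the finite set of images of its edge vectors under $T$. As $\theta\downarrow0$, each of these images converges to an element of $\mathcal E$, by Proposition 1(b). Hence $\limsup_{\theta\downarrow0}\beta_n(E_\theta)\le\beta_n(\mathcal E)$ for every $n$.

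(a) Apply Proposition 4 to $z_\theta^\tau$ and $E_\theta$. There are finitely many selectors, so along some sequence $\theta\downarrow0$ the $k$ selectors are constant and their weights converge. By Proposition 1(b) and Lemma 1, the limit defines a $k$-mixed policy with the required properties, with $C=8C_1$.

(b) By Lemma 2(a) and Theorem 1, $Tz_\theta^\tau=\mathrm E[Tz_\theta^\varphi]$ for a random selector $\varphi$ with independent values $\varphi(x)\in B_x$, where $n(B)\le N$. Let $\varphi^{(x)}$ be obtained by redrawing $\varphi(x)$ independently. It differs from $\varphi$ with probability at most $1-1/|B_x|\le(|B_x|-1)/2$. The Efron–Stein inequality [5], summed over the $N$ coordinates, gives

$$\mathrm E\|Tz_\theta^\varphi-Tz_\theta^\tau\|_2^2\le\frac12\sum_x\mathrm E\big\|Tz_\theta^\varphi-Tz_\theta^{\varphi^{(x)}}\big\|_2^2\le\frac N4\max_{e\in E_\theta}\|e\|_2^2.$$

Some selector satisfies this bound. Let $\theta\downarrow0$ as in (a). ∎

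**Corollary 1.** *Suppose that Condition 1 holds. Let $\pi$ be any policy and $1\le k\le N+1$.*

(a) *There is a $k$-mixed policy $\pi'$ with $V_0(\pi')\le V_0(\pi)$ and*

$$\max_{1\le j\le N}|V_j(\pi')-V_j(\pi)|\le\epsilon_k:=C_2\,\delta_\infty\frac{\sqrt N}k.$$

(b) *There is a $k$-mixed policy $\pi'$ with $V_0(\pi')\le V_0(\pi)$ and*

$$\|\mathbf V(\pi')-\mathbf V(\pi)\|_2\le2C\,\delta_2\frac{\sqrt{N+1-k}}k.$$

(c) *Suppose that $\pi$ is feasible for (2). Suppose also that some policy $\bar\pi$ satisfies $V_j(\bar\pi)\le d_j-\varsigma$ for $j=1,\dots,N$, where $\varsigma>0$ and $\varsigma\ge\epsilon_k$. Then there is a feasible $k$-mixed policy $\pi'$ with*

$$V_0(\pi')\le V_0(\pi)+\frac{\epsilon_k}{\varsigma}\big(V_0(\bar\pi)-V_0(\pi)\big).$$

*In each part, $\pi'$ can be taken deterministic stationary when $k=1$.*

*Proof.* (a) Spencer's theorem [28] states that any $n\le N$ vectors in $[-1,1]^N$ have a signed sum whose maximum norm is at most an absolute constant times $\sqrt{n\log(2N/n)}$. Moreover,

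$$\sum_{n=1}^N\sqrt{\frac{\log(2N/n)}n}\le\sqrt N\int_0^1\sqrt{\frac{\log(2/u)}u}\,\mathrm du,$$

and the integral is finite. Now apply Theorem 2(a).

(b) Random signs give $\beta_n(\mathcal E)\le\delta_2\sqrt n$ in the Euclidean norm. Hence $\Lambda_s(\mathcal E)\le2\delta_2\sqrt s$.

(c) Put $\theta:=\epsilon_k/\varsigma$, and apply (a) to a policy with occupation measure $(1-\theta)\eta^\pi+\theta\eta^{\bar\pi}$. ∎

The number $\delta_\infty$ can be bounded by the size of the atoms of the model.

**Proposition 5.** *Suppose that Condition 1 holds and that, for some $\vartheta\ge0$,*

$$w(x)\gamma(\{x\})\le\vartheta\gamma(w),\qquad w(x)q(\{x\}\mid y,a)\le\vartheta\rho\,w(y)$$

*for all $x\in X$ and all $(y,a)\in K$ with $y\ne x$. Then $\delta_\infty\le4\vartheta M\gamma(w)/\rho$.*

*Proof.* Let $\varphi$ and $\psi$ differ only at $x\in X$. Their jump chains have the same law up to the first visit to $x$. Let $H(x)$ be the probability of such a visit. From $x$, each expected total cost has absolute value at most $Mw(x)/\rho$. The strong Markov property therefore gives

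$$|V_j(\varphi)-V_j(\psi)|\le2H(x)Mw(x)/\rho.$$

The probability $H(x)$ is at most the expected number of visits. By (5) and (1),

$$H(x)\le\gamma(\{x\})+\int_{y\ne x}q(\{x\}\mid y,a)\,\eta^\varphi(\mathrm dy,\mathrm da)\le\frac{2\vartheta\gamma(w)}{w(x)}.\qquad∎$$

The quantity $M\gamma(w)/\rho$ is the a priori bound on the costs. Relative to it, the error of a deterministic stationary policy is $O(\vartheta\sqrt N)$. For $\vartheta=0$ there is no error, as in the atomless theorem of [12].

**Remark 1.** The proof of Theorem 2 uses the model only through (4) and Lemma 1. It therefore applies to a discrete-time model on Borel spaces with bounded costs and substochastic kernel $p$, provided that $\int w\,\mathrm dp+1\le w$ for some finite measurable $w\ge1$ with $\gamma(w)<\infty$. In that case $g=1$, and the flows are the occupation measures. Discounted models with bounded costs are included.

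**Remark 2.** Other balancing theorems can be inserted into Theorem 2(a). The preprint [15] proves the Komlós conjecture: vectors of Euclidean norm at most $1$ have a signed sum whose maximum norm is bounded by an absolute constant. With this result, the error in every constraint is $O(\delta_2\log(2N)/k)$. None of our other statements depends on [15].

## 6. Examples

The first example shows that the bounds are sharp. The second applies them to a population model with unbounded rates.

**Example 1.** Let $X=\{1,\dots,\ell\}$ and $A=\{1,\dots,m\}$, and let $\gamma$ be uniform on $X$. From every state of $X$, the process jumps to $\Delta=\{0\}$ at rate $1$. Let $c_0=0$ and $(c_1,\dots,c_N)(x,a)=\ell v_{xa}$ for given vectors $v_{xa}\in\mathbb R^N$. Condition 1 holds with $w=\mathbf 1_X$. Let $\pi$ be the stationary policy that uses all actions with equal probability.

**Proposition 6.** *The data in Example 1 can be chosen to give each of the following.*

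(a) *For $1\le k\le N$: $\delta_2=1$, and every $k$-mixed policy $\pi'$ satisfies*
$$\|\mathbf V(\pi')-\mathbf V(\pi)\|_2\ge\frac{\sqrt{N+1-k}}{4k}.$$
*For $k=1$ the distance is at least $\sqrt N/2$, so the constant in Theorem 2(b) is optimal.*

(b) *For $1\le k\le N/8$: $\delta_\infty=1$, and every $k$-mixed policy $\pi'$ satisfies*
$$\max_{1\le j\le N}\big(V_j(\pi')-V_j(\pi)\big)\ge\frac{\sqrt N}{12k}.$$

(c) *For any norm and any $e_1,\dots,e_N\in\mathbb R^N$: $\mathcal E=\{0,\pm e_1,\dots,\pm e_N\}$, and the least value of $\|\mathbf V(\varphi)-\mathbf V(\pi)\|$ over deterministic stationary policies is $\frac12\min_{\epsilon_i=\pm1}\|\sum_i\epsilon_ie_i\|$.*

*Proof.* We have $\mathbf V(\varphi)=\sum_xv_{x\varphi(x)}$. For a $k$-mixed policy $\pi'$ it follows that

$$\mathbf V(\pi')-\mathbf V(\pi)=\sum_{x,a}\Big(b_x(a)-\frac1m\Big)v_{xa},$$

where each probability vector $b_x$ has at most $k$ nonzero entries. By the Cauchy–Schwarz inequality,

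$$\Sigma:=\sum_{x,a}\Big(b_x(a)-\frac1m\Big)^2\ge\ell\Big(\frac1k-\frac1m\Big).$$

(a) Take $m=\min(2k,N+1)$ and $\ell=\lfloor N/(m-1)\rfloor$. For each $x$, let the $v_{xa}$ be the vertices of a regular simplex with unit edges. Place these simplices in mutually orthogonal subspaces. The squared distance is then $\Sigma/2$.

If $m=2k$, then $\ell\ge N/(4k)$, so $\Sigma/2\ge N/(16k^2)$. If $m=N+1<2k$, then $\ell=1$, so $\Sigma/2\ge(N+1-k)/(4k^2)$. For $k=1$ we have $m=2$ and $\ell=N$, so $\Sigma/2\ge N/4$.

(b) Let $n$ be a power of $2$ with $N/4<n\le N/2$. Take $m=2k$ and $\ell=\lfloor n/(2k)\rfloor\ge n/(4k)$. Let $h_{xa}$ be distinct columns of a Hadamard matrix of order $n$, and put $v_{xa}:=\frac12(h_{xa},-h_{xa},0)\in\mathbb R^N$. Then $\delta_\infty=1$.

By orthogonality, the first $n$ coordinates of the error have mean square $\Sigma/4\ge N/(128k^2)$. Each of these coordinates also occurs with the opposite sign, which proves the assertion.

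(c) Take $\ell=N$, $m=2$, $v_{x1}=0$, and $v_{x2}=e_x$. ∎

In (b), choosing $d_j=V_j(\pi)$ gives a feasible problem in which every $k$-mixed policy violates a constraint by at least $\sqrt N/(12k)$.

By (c), a bound for $k=1$ that holds for all models with effects in a given bounded symmetric set $E\ni0$ must be at least $\beta_N(E)/2$. Since $\Lambda_N\le(1+\log N)\beta_N$, Theorem 2(a) with $k=1$ is optimal in this sense up to a logarithmic factor, in every norm.

**Example 2.** Consider a controlled birth-and-death process of the type in [17, Example 1], with $S=\{0,1,\dots\}$ and $\Delta=\{0\}$. The action space is any Borel space, and $\gamma$ has finite support. The birth and death rates on $K$ are measurable functions $q^+(x,a)$ and $q^-(x,a)$. Assume that $q^-$ is bounded below by a positive constant and above by a polynomial in $x$. Assume also that

$$q^+\le\theta q^-,\qquad|c_i|\le\kappa q^-,\quad i=0,\dots,N,$$

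for some $\theta\in(0,1)$ and $\kappa>0$. This covers a subcritical outbreak whose rates and costs are proportional to the number of infectives.

**Proposition 7.** *In Example 2, Condition 1 holds and $\delta_\infty\le2\kappa/(1-\theta)^2$, whatever the initial distribution.*

*Proof.* Fix $u\in(1,1/\theta)$ and put $w(x):=u^x\mathbf 1_X(x)$. Then

$$\int w(y)q(\mathrm dy\mid x,a)\le-q^-(x,a)(u-1)(u^{-1}-\theta)\,w(x).$$

Condition 1 follows from the bounds on $q^-$.

Fix a cost $c_j$ and a deterministic stationary policy $\varphi$. Let $D_x$ be the expected cost of the passage from $x$ to $x-1$. The expected total cost from $x$ is $D_1+\dots+D_x$.

During a passage there is one more death than there are births. The expected number of births is at most $\theta$ times the expected number of deaths, and both are finite. Hence the expected number of deaths is at most $1/(1-\theta)$, and $|D_x|\le\kappa/(1-\theta)$. Conditioning on the first jump gives

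$$D_x=\frac{c_j(x,\varphi(x))+q^+(x,\varphi(x))D_{x+1}}{q^-(x,\varphi(x))}.$$

Now change the action at one state $x$. The numbers $D_y$ with $y>x$ do not change, and $D_x$ changes by at most $2\kappa/(1-\theta)$. By the recursion, for $y<x$ the number $D_y$ changes by at most $\theta^{x-y}$ times this amount. Summing over $y$ completes the proof. ∎

Thus every feasible policy can be replaced by a deterministic stationary policy with no larger objective value that exceeds each budget by at most $2C_2\kappa\sqrt N/(1-\theta)^2$. Suppose that $c_j\ge\kappa'q^-$ with $\kappa'>0$, and that the initial population is $x_0$. Every policy then has $V_j\ge\kappa'x_0$, so the relative excess in the $j$th constraint is $O(\sqrt N/x_0)$.

## 7. Conclusion

Under a drift condition with matching growth bounds, the loss from restricting randomization in a constrained absorbing CTMDP is controlled by the balancing constants of its one-state effects. In the Euclidean norm for all $k$, and in the maximum norm for $k\le N/8$, the worst case has the same order as for models whose states do not interact.

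The bounds are useful when single states have small effects, and Example 1 shows that some such requirement is needed. Our proof gives a very large value of $C$, although Theorem 2(b) has the optimal constant. We have not determined whether, for $k=1$ and a general norm, the sum $\Lambda_N$ can be replaced by a constant multiple of $\beta_N$. The exact order in the maximum norm for $k$ close to $N$ also remains open.

## References

[1] Altman, E. (1999). *Constrained Markov Decision Processes*. Chapman and Hall/CRC, Boca Raton, FL.

[2] Artstein-Avidan, S., Giannopoulos, A. and Milman, V. D. (2015). *Asymptotic Geometric Analysis, Part I*. American Mathematical Society, Providence, RI.

[3] Aubin, J.-P. and Ekeland, I. (1976). Estimates of the duality gap in nonconvex optimization. *Math. Operat. Res.* **1**, 225–245.

[4] Azrieli, Y. and Shmaya, E. (2013). Lipschitz games. *Math. Operat. Res.* **38**, 350–357.

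[5] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[6] Dadush, D., Nikolov, A., Talwar, K. and Tomczak-Jaegermann, N. (2018). Balancing vectors in any norm. In *Proc. 59th IEEE Symp. Foundations of Computer Science*, pp. 1–10.

[7] Dufour, F. and Prieto-Rumeau, T. (2025). On the Feinberg–Piunovskiy theorem and its extension to chattering policies. Preprint, arXiv:2510.04808.

[8] Dufour, F. and Prieto-Rumeau, T. (2025). Absorbing Markov decision processes: geometric properties and sufficiency of finite mixtures of deterministic policies. Preprint, arXiv:2512.17511.

[9] Eldan, R. and Singh, M. (2018). Efficient algorithms for discrepancy minimization in convex sets. *Random Structures Algorithms* **53**, 289–307.

[10] Feinberg, E. A. (2000). Constrained discounted Markov decision processes and Hamiltonian cycles. *Math. Operat. Res.* **25**, 130–140.

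[11] Feinberg, E. A. (2004). Continuous time discounted jump Markov decision processes: a discrete-event approach. *Math. Operat. Res.* **29**, 492–524.

[12] Feinberg, E. A. and Piunovskiy, A. (2019). Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. *SIAM J. Control Optimization* **57**, 163–191.

[13] Feinberg, E. A. and Rothblum, U. G. (2012). Splitting randomized stationary policies in total-reward Markov decision processes. *Math. Operat. Res.* **37**, 129–153.

[14] Feinberg, E. A. and Shwartz, A. (1996). Constrained discounted dynamic programming. *Math. Operat. Res.* **21**, 922–945.

[15] Guo, S., Fang, E. X. and Lu, J. (2026). Vector balancing via directional total variation. Preprint, arXiv:2609.11189.

[16] Guo, X. and Zhang, Y. (2017). Constrained total undiscounted continuous-time Markov decision processes. *Bernoulli* **23**, 1694–1736.

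[17] Guo, X., Vykertas, M. and Zhang, Y. (2013). Absorbing continuous-time Markov decision processes with total cost criteria. *Adv. Appl. Prob.* **45**, 490–519.

[18] Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer, New York.

[19] Kitaev, M. and Rykov, V. V. (1995). *Controlled Queueing Systems*. CRC Press, Boca Raton, FL.

[20] Lovász, L., Spencer, J. and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. *Europ. J. Combinatorics* **7**, 151–160.

[21] Peng, Z. (2026). Bellman-certified rounding for sparse policy deployment in MDPs. Preprint, arXiv:2610.00325.

[22] Piunovskiy, A. and Zhang, Y. (2020). *Continuous-Time Markov Decision Processes: Borel Space Models and General Control Strategies*. Springer, Cham.

[23] Piunovskiy, A. and Zhang, Y. (2024). Extreme occupation measures in Markov decision processes with an absorbing state. *SIAM J. Control Optimization* **62**, 65–90.

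[24] Reis, V. and Rothvoss, T. (2020). Linear size sparsifier and the geometry of the operator norm ball. In *Proc. 31st ACM-SIAM Symp. Discrete Algorithms*, pp. 2337–2348.

[25] Reis, V. and Rothvoss, T. (2022). Approximate Carathéodory bounds via discrepancy theory. Preprint, arXiv:2207.03614.

[26] Reis, V. and Rothvoss, T. (2023). Vector balancing in Lebesgue spaces. *Random Structures Algorithms* **62**, 667–688. Theorem numbering as in arXiv:2007.05634.

[27] Rogers, C. A. and Shephard, G. C. (1958). Convex bodies associated with a given convex body. *J. London Math. Soc.* **33**, 270–281.

[28] Spencer, J. (1985). Six standard deviations suffice. *Trans. Amer. Math. Soc.* **289**, 679–706.

[29] Starr, R. M. (1969). Quasi-equilibria in markets with non-convex preferences. *Econometrica* **37**, 25–38.

[30] Vaaler, J. D. (1979). A geometric inequality with applications to linear forms. *Pacific J. Math.* **83**, 543–553.

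[31] von Weizsäcker, H. and Winkler, G. (1979). Integral representation in the set of solutions of a generalized moment problem. *Math. Ann.* **246**, 23–32.
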